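\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{mechanism}{Mechanism M3}
\newcommand{\R}{\mathbb R}
\newcommand{\x}{\mathbf x}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{Deterministic Facility Location with Double-peaked Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider deterministic strategyproof mechanisms that place a facility on the real line. Each of $n$ agents has two peaks, at distance $b$ on either side of her location, and pays $c>0$ plus the distance from the facility to the nearer peak. Filos-Ratsikas, Li, Zhang and Zhang gave a randomized mechanism with approximation ratio $1+b/c$ for the social cost, and conjectured that a constant ratio is out of reach without randomization. For fixed $b$ and $c$ we refute this conjecture: a simple deterministic mechanism has the same ratio for every $n$. We prove that this is optimal among all deterministic strategyproof mechanisms as $n\to\infty$. We then characterize, for every $n$, the deterministic strategyproof mechanisms that are \emph{unanimous}, meaning that they output a peak when all agents share a location. Each of them is a dictatorship, or always outputs the leftmost peak of a fixed set of agents, or always outputs the rightmost one. Consequently, unanimity forces a ratio of at least $n-1$.
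\end{abstract}

\section{Introduction}

A planner has to choose a site for a school on a street, using the locations reported by the residents. If everyone wants the school as close as possible, the median report solves the problem. It minimizes the \emph{social cost}, the sum of the agents' costs, and it is \emph{strategyproof}: nobody gains by lying. Moulin's theorem \cite{moulin80} describes the other strategyproof rules as variants of the median. These facts are the starting point of approximate mechanism design without money \cite{pt09,survey}.

Filos-Ratsikas, Li, Zhang and Zhang \cite{flzz} asked what happens when residents want the school nearby but not next door. In their model an agent at $x$ has two \emph{peaks}, $x-b$ and $x+b$. Her cost is a constant $c>0$ plus the distance from the facility to the nearer peak. Their main result is a randomized, truthful-in-expectation mechanism, called M1, whose approximation ratio is $1+b/c$ for the social cost and $\max\{1+b/c,2\}$ for the maximum cost.

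Deterministic mechanisms appeared to be much weaker. The one found in \cite{flzz}, called M2, always outputs the leftmost peak (or always the rightmost), and its ratio for the social cost is $\Theta(n)$. For two agents, it was shown to be the only strategyproof mechanism that is anonymous and commutes with translations. The authors conjectured that no deterministic strategyproof mechanism has a constant ratio, and asked for a characterization with any number of agents. We answer both questions.

\subsection{Related work}

The closest work is \cite{flzz}. Its lower bound of $1+b/c$ for the social cost needs anonymity, translation invariance and an even number of agents. Cole and Jangir \cite{cj} study a complementary model, with public locations and private preferred distances of at most $B$, and show that the best additive error there is $\Theta(nB)$.

Several of our tools come from the single-peaked theory. Moulin \cite{moulin84} extended median rules to preferences with a plateau of best points. Strategyproof rules with a restricted range are studied by Mass\'o and Moreno de Barreda \cite{mm} and by Feldman, Fiat and Golomb \cite{ffg}. Our mechanism is a rule of this kind, and what is new is the choice of a range on which the two peaks merge into a plateau. Our negative results use the option sets of Barber\`a and Peleg \cite{bp}, and a weak form of the ``uncompromising'' property of Border and Jordan \cite{bj}.

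Our characterization resembles that of Fotakis and Tzamos \cite{ft} for two facilities, where a bounded ratio for $n\ge5$ forces a dictator or the two extreme locations, and the dictatorship theorem of Schummer and Vohra \cite{sv} for cycles. Another line of work derives weak forms of single-peakedness from the existence of strategyproof rules that depend only on the agents' best points \cite{bmn,cm}. In our setting each agent has two best points, and the resulting ties are the main difficulty.

\subsection{Our results}

Our first result is a deterministic, anonymous and strategyproof mechanism, M3, that matches both guarantees of the randomized mechanism M1 (Theorems \ref{thm:sp}--\ref{thm:mc}). It rounds the median of all $2n$ peaks to a grid of spacing $2b$. For fixed $b$ and $c$ its ratio does not depend on $n$, so in this sense the conjecture is false. When $b=c$, both ratios are at most $2$.

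Second, every deterministic strategyproof mechanism for $n\ge3$ agents has ratio at least
\[
\frac{nc+(n-2)b}{nc+3b}
\]
for the social cost (Theorem \ref{thm:lower}). No further axiom is assumed. The bound tends to $1+b/c$, so M3 is optimal as $n\to\infty$. It also shows that no deterministic ratio is bounded uniformly in both $n$ and $b/c$.

Third, we determine all unanimous deterministic strategyproof mechanisms, for every $n$ (Theorem \ref{thm:char}). Apart from dictatorships, they are the two versions of M2 applied to a fixed subset of the agents. Unanimity follows from translation invariance, so this gives the characterization requested in \cite{flzz}, under weaker assumptions. All these mechanisms have ratio at least $n-1$. Thus, to obtain a constant ratio, a deterministic mechanism must sometimes reject the agents' best points even when they all agree.

Table \ref{tab} compares the bounds. Section \ref{sec:gen} extends the grid construction to non-symmetric peaks with unequal slopes.

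\begin{table}[t]
\centering
\caption{Ratios of deterministic strategyproof mechanisms, for a fixed cost function. The bound marked $(^*)$ also assumes anonymity, translation invariance and even $n$.}
\label{tab}
\medskip
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|cc|cc|}
\hline
&\multicolumn{2}{c|}{\textbf{From \cite{flzz}}}&\multicolumn{2}{c|}{\textbf{This paper}}\\
&Upper&Lower&Upper&Lower\\ \hline
Social cost&$\Theta(n)$&--&$1+\frac bc$&$1+\frac bc-O(\frac1n)$\\
Social cost, unanimous&$\Theta(n)$&$1+\frac bc\ (^*)$&--&$n-1$\\
Social cost, non-symmetric&$\Theta(n)$&--&$O(1)$&--\\
Maximum cost&$\max\{1+\frac{2b}c,3\}$&$2$&$\max\{1+\frac bc,2\}$&--\\ \hline
\end{tabular}
\end{table}

\section{Preliminaries}

The agents are $N=\{1,\dots,n\}$, and a \emph{profile} $\x\in\R^n$ lists their locations. A facility at $y$ costs agent $i$ the amount $c+\bigl||x_i-y|-b\bigr|$, where $b,c>0$ are known. The social cost $SC_y(\x)$ is the sum of these costs and the maximum cost $MC_y(\x)$ is the largest of them. Their minima over $y$ are $SC_\opt(\x)$ and $MC_\opt(\x)$.

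Unless stated otherwise, a \emph{mechanism} is deterministic, that is, a function $f:\R^n\to\R$. Its \emph{approximation ratio} for the social cost is $\sup_\x SC_{f(\x)}(\x)/SC_\opt(\x)$, and likewise for the maximum cost. Its \emph{additive error} is $\sup_\x(SC_{f(\x)}(\x)-SC_\opt(\x))$.

\textbf{In all proofs about this model, and in all lemmas, we rescale so that $b=1$.} We write
\[
d(x,y)=\bigl||x-y|-1\bigr|=\min\{|x-(y-1)|,\ |x-(y+1)|\}.
\]
This function is $1$-Lipschitz in each argument. In $y$, it strictly decreases on $(-\infty,x-1]$ and strictly increases on $[x+1,\infty)$. Moreover,
\begin{equation}\label{eq:far}
\text{if $|x-y|>2$, then an agent at $x$ strictly prefers to $y$ every point closer to $x$.}
\end{equation}

A mechanism is \emph{strategyproof} if $d(x_i,f(\x))\le d(x_i,f(x_i',\x_{-i}))$ for all $\x$, $i$ and $x_i'$. The \emph{options} of agent $i$, given $\x_{-i}$, are the outcomes $f(x_i',\x_{-i})$ as $x_i'$ varies. Strategyproofness says that she always receives one of her best options.

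A mechanism is \emph{anonymous} if it is invariant under permutations of the agents, and \emph{onto} if its range is $\R$. Following \cite{flzz}, it is \emph{position invariant} if it commutes with translations, in which case it is onto. It is \emph{unanimous} if $f(u,\dots,u)\in\{u\pm b\}$ for all $u$. It is a \emph{dictatorship} of agent $i$ if $f(\x)\in\{x_i\pm b\}$ for all $\x$. The \emph{mirror image} of $f$ is $\x\mapsto-f(-\x)$.

The next lemma is standard \cite{lswz,flzz}. It lets us treat a group with a common location as one agent.

\begin{lemma}\label{lem:block}
In a strategyproof mechanism, agents who share a location $u$ cannot lower their cost by a joint misreport. In particular, every onto strategyproof mechanism is unanimous.
\end{lemma}

\begin{proof}
Start from the misreport and restore the reports to $u$ one at a time. No step increases $d(u,\cdot)$. For the last statement, let all agents misreport a profile whose outcome is $u+1$.
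\end{proof}

\section{A deterministic mechanism}

An agent who lies between two points at distance $2b$ from each other is indifferent between them. On a grid of spacing $2b$, her preference therefore has a single plateau. This suggests the following rule.

\begin{mechanism}
Let $\mu$ be the $n$-th smallest of the $2n$ peaks $x_1\pm b,\dots,x_n\pm b$. Output the multiple of $2b$ nearest to $\mu$, rounding up in case of a tie.
\end{mechanism}

\begin{theorem}\label{thm:sp}
Mechanism M3 is anonymous and strategyproof.
\end{theorem}

\begin{proof}
Anonymity is clear. Let $\ell_i=2\lfloor x_i/2\rfloor$. Rounding is monotone, and it sends the peaks of agent $i$ to $\ell_i$ and $\ell_i+2$. So the output $y$ is the $n$-th smallest of the $2n$ numbers $\ell_j,\ell_j+2$.

We have $d(x_i,\ell_i)=d(x_i,\ell_i+2)\le1$, while $d(x_i,\cdot)\ge1$ at all other grid points. Hence agent $i$ cannot gain if $y\in\{\ell_i,\ell_i+2\}$. If $y<\ell_i$, at least $n$ numbers belonging to other agents are at most $y$. Every option of $i$ is then at most $y\le x_i-2$, so none is better than $y$. If $y>\ell_i+2$, at least $n+1$ numbers belonging to other agents are at least $y$. Every option is then at least $y>x_i+2$, and again none is better.
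\end{proof}

\subsection{Social cost}

We compare $d$ with the convex function
\[
e(x,y)=\max\{|x-y|-1,0\}=\tfrac12|y-(x-1)|+\tfrac12|y-(x+1)|-1,
\]
which satisfies $e\le d$. Since $\mu$ is a median of the peaks, it minimizes $\sum_ie(x_i,\cdot)$. Therefore
\begin{equation}\label{eq:opt}
nc+\sum_ie(x_i,\mu)\le SC_\opt(\x).
\end{equation}
The output $y$ of M3 satisfies
\begin{equation}\label{eq:round}
d(x_i,y)\le e(x_i,\mu)+1\qquad\text{for all }i.
\end{equation}
Indeed, $d(x_i,y)\le1$ if $|x_i-y|\le1$, and otherwise $d(x_i,y)=e(x_i,y)\le e(x_i,\mu)+|y-\mu|$.

\begin{theorem}\label{thm:sc}
For the social cost, M3 has additive error $nb$ and approximation ratio $1+b/c$.
\end{theorem}

\begin{proof}
By \eqref{eq:opt} and \eqref{eq:round}, the social cost is at most $SC_\opt(\x)+n$, and $SC_\opt(\x)\ge nc$. Both bounds are attained when all agents are at $0$, where the output is $0$.
\end{proof}

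A random shift of the grid halves the guarantee on the error, which improves on M1.

\begin{corollary}
There is a probability distribution over strategyproof mechanisms whose expected social cost is at most $(1+\frac b{2c})SC_\opt(\x)$ on every profile.
\end{corollary}

\begin{proof}
Translate the grid by a uniform amount in $[0,2)$. The output $y$ is then uniform on $[\mu-1,\mu+1]$. On $[x-2,x+2]$, the function $d(x,\cdot)$ has period $2$ and mean $1/2$. Thus $\mathbb E\,d(x,y)=1/2$ when $|x-\mu|\le1$. By the Lipschitz property, $\mathbb E\,d(x,y)\le e(x,\mu)+1/2$ for all $x$. Now apply \eqref{eq:opt}.
\end{proof}

\subsection{Maximum cost}

\begin{theorem}\label{thm:mc}
For the maximum cost, M3 has approximation ratio at most $\max\{1+b/c,2\}$.
\end{theorem}

\begin{proof}
Assume $x_1\le\dots\le x_n$ and let $\Delta=\max\{x_n-x_1-2,0\}$. If $\Delta=0$, then $\mu=x_n-1$. If $\Delta>0$, then $x_1+1\le\mu\le x_n-1$. In both cases $e(x_i,\mu)\le\Delta$ for all $i$, so by \eqref{eq:round} the maximum cost is at most $c+1+\Delta$. Agents $1$ and $n$ show that $MC_\opt(\x)\ge c+\Delta/2$. The quotient is at most $\max\{1+1/c,2\}$.
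\end{proof}

No deterministic strategyproof mechanism has ratio below $2$ for the maximum cost \cite{flzz}. So M3 is optimal for this objective whenever $b\le c$.

\section{The limits of deterministic mechanisms}

We begin with three lemmas that are used for both the lower bound and the characterization. Call $f$ \emph{anchored} if $|f(u,\dots,u)-u|\le2$ for all $u$, or equivalently $d(u,f(u,\dots,u))\le1$. Every unanimous mechanism is anchored. The first lemma says that an agent far from the facility cannot move it in her direction by any amount.

\begin{lemma}\label{lem:far}
Let $f$ be anchored and strategyproof. If $x_i>f(\x)+2$, then $f(\x)$ is the largest option of agent $i$, and every report $x_i'\ge x_i$ gives the same outcome. The symmetric statement holds if $x_i<f(\x)-2$.
\end{lemma}

\begin{proof}
Let $y=f(\x)$. Suppose that $i$ has options larger than $y$, and let $y'$ be their infimum. By \eqref{eq:far}, $y'\ge2x_i-y>y+4$. Put $m=(y+y')/2$ and $r=(y'-y)/2>2$. A location slightly to the right of $m$ must have a best option, and this can only be $y'$. Thus
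\begin{equation}\label{eq:gap}
\text{$y$ and $y'$ are options of agent $i$, and no point between them is.}
\end{equation}

Fix $0<\delta<r-2$. We show that \eqref{eq:gap} survives when an agent $j\ne i$ with $x_j<m-\delta$ moves to $m-\delta$.

First let $i$ report $u\in(m,m+\delta)$. Before the move the outcome is $y'$, so by \eqref{eq:far} agent $j$ has no option in $(2x_j-y',y')$. After the move, $j$ receives an option that is at least as good as $y'$ for the location $m-\delta$. Such an option lies in $[2(m-\delta)-y',y']$, so it equals $y'$. Hence, after the move, $y'$ is an option of $i$ and no point of $(2u-y',y')$ is. Letting $u\downarrow m$ excludes all of $(y,y')$.

Now let $i$ report $m-\delta$. Before the move the outcome is $y$. After the move, strategyproofness for $j$ puts it in $[y,y'-2\delta]$. It is an option of $i$, so it equals $y$. This restores \eqref{eq:gap}.

Symmetrically, agents to the right of $m+\delta$ can be moved to $m+\delta$. With $i$ reporting $m-\delta$, we reach a profile in $[m-\delta,m+\delta]^n$ whose outcome is $y$. Finally, move the agents to $m$ one at a time. By strategyproofness and the Lipschitz property, each step lowers $d(m,\cdot)$ by at most $2\delta$. Therefore
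\[
r-1=d(m,y)\le d(m,f(m,\dots,m))+2n\delta\le1+2n\delta,
\]
which is false for small $\delta$. So $y$ is the largest option. It is then the unique best option for every location $x_i'\ge x_i$.
\end{proof}

It is convenient to allow the reports $\pm\infty$. We set $d(x,\pm\infty)=\infty$ for real $x$.

\begin{lemma}\label{lem:ext}
Every anchored strategyproof mechanism extends to a map $f:[-\infty,\infty]^n\to[-\infty,\infty]$ with the following properties.
\begin{itemize}
\item[(E1)] If $x_i$ is real, then $d(x_i,f(\x))\le d(x_i,f(x_i',\x_{-i}))$ for all $x_i'\in[-\infty,\infty]$.
\item[(E2)] $f(-\infty,\x_{-i})\le f(\x)\le f(+\infty,\x_{-i})$.
\item[(E3)] Let $x_i$ be real. If $x_i>f(\x)+2$, then $f(+\infty,\x_{-i})=f(\x)$. If $x_i<f(\x)-2$, then $f(-\infty,\x_{-i})=f(\x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\x^K$ be $\x$ with $\pm\infty$ replaced by $\pm K$, and define $f(\x)=\limsup_{K\to\infty}f(\x^K)$. If $|f(\x^K)|<K-2$ for some $K$, then $f(\x^K)$ is constant from that $K$ on, by Lemma \ref{lem:far}. Otherwise $|f(\x^K)|\to\infty$. In both cases $d(u,f(\x^K))\to d(u,f(\x))$ for every real $u$, which gives (E1).

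By Lemma \ref{lem:far},
\[
f(K,\x^K_{-i})\ge\min\{K-2,f(\x^K)\},\qquad f(-K,\x^K_{-i})\le\max\{2-K,f(\x^K)\}.
\]
Taking upper limits gives (E2).

If $x_i>f(\x)+2$, then Lemma \ref{lem:far} gives $f(K,\x^K_{-i})=f(\x^K)$ for all large $K$. If $x_i<f(\x)-2$, it gives $f(-K,\x^K_{-i})=f(\x^K)$ along a sequence on which $f(\x^K)\to f(\x)$. In this case $f(-\infty,\x_{-i})\ge f(\x)$, and equality follows from (E2). This proves (E3).
\end{proof}

From now on we use only (E1)--(E3), which are preserved by translations and mirror images. By (E1), Lemma \ref{lem:block} holds for the extension, and a real outcome stays real when an agent switches to a real report.

For $S\subseteq N$, let $\pi(S)$ be the outcome when the agents of $S$ report $-\infty$ and the others report $+\infty$. These values play the role of the phantom voters of \cite{moulin80,bj}. By (E2), enlarging $S$ cannot increase $\pi(S)$.

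\begin{lemma}\label{lem:coarse}
Let $f$ be such an extension and let $t\in\R$. If $x_i\le t$ for all $i\in S$, then $f(\x)\le\max\{\pi(S),t+2\}$. If $x_i\ge t$ for all $i\notin S$, then $f(\x)\ge\min\{\pi(S),t-2\}$.
\end{lemma}

\begin{proof}
For the first statement, suppose $f(\x)>t+2$. By (E3), sending the agents of $S$ to $-\infty$ leaves the outcome unchanged. By (E2), sending the rest to $+\infty$ does not decrease it. So $f(\x)\le\pi(S)$. The second statement is symmetric.
\end{proof}

\subsection{Social cost}

Suppose that half of the agents are at $u$ and half at $u+2$. They share the peak $u+1$, and a mechanism that is to beat M3 must place the facility well inside $(u,u+2)$. The next lemma is the obstruction to doing so for every $u$.

\begin{lemma}\label{lem:min}
Let $g(u,v)$ be real-valued and defined for $u,v\in[0,\infty]$, not both infinite. Suppose that neither agent gains by misreporting when her location is real, that $g(u,v)\le\min\{u,v\}+2$, and that $g(u,v)\le\min\{g(u,\infty),g(\infty,v)\}$ for real $u,v$. Then for every $\delta\in(0,1)$ there is a real $u\ge0$ with $g(u,\infty)<u+\delta$ or $g(\infty,u)<u+\delta$.
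\end{lemma}

\begin{proof}
Suppose instead that $g(u,\infty)$ and $g(\infty,u)$ lie in $[u+\delta,u+2]$ for all $u\ge0$. Let
\[
A=\{s\ge0:g(s,\infty)=s+1\},\qquad B=\{t\ge0:g(\infty,t)=t+1\}.
\]
If a peak of $s\ge0$ is a value of $g(\cdot,\infty)$, then $g(s,\infty)$ is a peak of $s$. It exceeds $s$, so $s\in A$. Hence $g(u,\infty)-1\in A$ for all $u\ge1$, and $s\in A$ implies $s+2\in A$. The corresponding statements hold for $B$.

We claim that
\begin{equation}\label{eq:shift}
g(s+2,v)=s+3\qquad\text{for all $s\in A$ and real $v>s+3$.}
\end{equation}
Against the report $s$, the largest option of agent $2$ is $s+1<v-1$, so $g(s,v)=s+1$. This is a peak of $s+2$, so $g(s+2,v)\in\{s+1,s+3\}$. Against $s+2$, agent $2$ has the option $g(s+2,\infty)=s+3$, which she strictly prefers to $s+1$ by \eqref{eq:far}. This proves \eqref{eq:shift}. Symmetrically, $g(u,t+2)=t+3$ for $t\in B$ and real $u>t+3$.

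Take $s\in A$ with $s\ge3$, and put $t=g(\infty,s-1-\delta/2)-1$. Then $t\in B$ and $s-2<t<s$. So we can choose $v$ with
\[
s+3<v<\frac{s+t}2+4.
\]
By \eqref{eq:shift}, agent $1$ has the option $s+3$ against $v$, so $g(s+4,v)\in\{s+3,s+5\}$. In both cases $d(v,g(s+4,v))=s+4-v$. But agent $2$ can report $t+2$ and obtain $g(s+4,t+2)=t+3$, and
\[
d(v,t+3)\le|v-(t+4)|<s+4-v.
\]
She gains by misreporting, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lower}
For $n\ge3$, every deterministic strategyproof mechanism has additive error at least $(n-5)b$ and approximation ratio at least $\frac{nc+(n-2)b}{nc+3b}$ for the social cost.
\end{theorem}

\begin{proof}
The claimed ratio is at most $\min\{1+1/c,n-1\}$. If $f$ is not anchored, some profile $(u,\dots,u)$ has social cost above $n(c+1)$ and optimum $nc$, and we are done. So assume that $f$ is anchored, and extend it.

\medskip\noindent\textbf{Case 1:} $\pi(\{i\})<+\infty$ or $\pi(N\setminus\{i\})>-\infty$ for some $i$.

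By symmetry assume the former. Place $i$ at a real $t\ge\pi(\{i\})$ and the others at $t+K$, for large $K$. By Lemma \ref{lem:coarse} the outcome is at most $t+2$, so the social cost is at least $(n-1)(K-3)$. The optimum is at most $nc+K$. Letting $K\to\infty$, the ratio is at least $n-1$ and the additive error is infinite.

\medskip\noindent\textbf{Case 2:} $\pi(\{i\})=+\infty$ and $\pi(N\setminus\{i\})=-\infty$ for all $i$.

Let $k=\lfloor(n-1)/2\rfloor$. We first find, for $f$ or for its mirror image, a partition $N=\{i\}\cup P\cup Q$ with
\begin{equation}\label{eq:part}
|P|,|Q|\ge k,\qquad\pi(P\cup\{i\})<+\infty,\qquad\pi(Q\cup\{i\})<+\infty.
\end{equation}
Identify the first $2k+1$ agents with the residues modulo $2k+1$, and consider the sets $S_t=\{tk,tk+1,\dots,tk+k\}$. They form a cyclic sequence of odd length in which consecutive sets share exactly one agent. So there are consecutive sets $S,S'$ such that $\pi(S)$ and $\pi(S')$ are both below $+\infty$ or both equal to $+\infty$.

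If both are below $+\infty$, let $i$ be the shared agent, $P=S\setminus\{i\}$ and $Q=N\setminus S$. Then \eqref{eq:part} holds because $Q\cup\{i\}\supseteq S'$.

If both equal $+\infty$, let $i$ be the shared agent when $n$ is odd, and agent $n$ when $n$ is even. Let $P=S\setminus\{i\}$ and $Q=N\setminus(S\cup\{i\})$. Then $P\subseteq S$ and $Q\subseteq S'$, so $\pi(P)=\pi(Q)=+\infty$. Passing to the mirror image replaces $\pi(T)$ by $-\pi(N\setminus T)$. This keeps us in Case 2 and gives \eqref{eq:part}.

Translate so that both values of $\pi$ in \eqref{eq:part} are at most $0$. Let $g(u,v)$ be the outcome when $i$ reports $-\infty$, the agents of $P$ report $u$, and those of $Q$ report $v$. Apply Lemma \ref{lem:coarse} to $\{i\}$, $P\cup\{i\}$ and $Q\cup\{i\}$. For $u,v\ge0$, not both infinite, it gives
\[
|g(u,v)-\min\{u,v\}|\le2.
\]
By Lemma \ref{lem:block} and (E2), $g$ satisfies the other assumptions of Lemma \ref{lem:min}.

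Fix $\delta\in(0,1)$. Exchanging $P$ and $Q$ if necessary, we obtain $u\ge0$ such that $z=g(u,u+2)$ lies in $[u-2,u+\delta)$. Now move agent $i$ from $-\infty$ to $z-1$. By (E2), $z$ is her smallest option, so by (E1) the outcome remains $z$. We have reached a real profile.

On this profile the point $u+1$ is a peak of every agent except $i$, and $d(z-1,u+1)\le3$. So the optimum is at most $nc+3$. On the other hand, $d(u+2,z)=u+1-z$. Also $d(u,z)\ge z-u+1$ if $z\le u$, and $d(u,z)=u+1-z$ if $z>u$. In both cases $d(u,z)+d(u+2,z)\ge2-2\delta$. The social cost of $z$ is therefore at least
\[
nc+2k(1-\delta)\ge nc+(n-2)(1-\delta).
\]
Letting $\delta\to0$ proves both bounds.
\end{proof}

\subsection{Unanimous mechanisms for two agents}

We now turn to the characterization. Its core is the case of two agents.

\begin{theorem}\label{thm:two}
Let $g$ be a unanimous strategyproof mechanism for two agents. Then $g$ is a dictatorship, or $g(u,v)=\min\{u,v\}-b$ for all $u,v$, or $g(u,v)=\max\{u,v\}+b$ for all $u,v$.
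\end{theorem}

Fix such a $g$. An agent is \emph{satisfied} at $(u,v)$ if $g(u,v)$ is one of her peaks. Clearly,
\begin{equation}\label{eq:both}
\text{if $0<|u-v|<2$, then at most one agent is satisfied at $(u,v)$.}
\end{equation}
Let $Z_1(v)$ be the set of $u$ such that agent $1$ is satisfied at $(u,v)$, and define $Z_2(u)$ in the same way for agent $2$. By unanimity, $v\in Z_1(v)$ and $u\in Z_2(u)$.

By strategyproofness, $Z_1(v)$ consists of the points $y\pm1$, where $y$ is an option of agent $1$ against $v$. For every $u$, one of the points $g(u,v)\pm1$ is a nearest point of $Z_1(v)$ to $u$, and its distance from $u$ is $d(u,g(u,v))$. Since nearest points always exist, $Z_1(v)$ is closed. Furthermore,
\begin{equation}\label{eq:exchange}
\text{if $t$ is the unique nearest point of $Z_1(v)$ to $u$, then $g(u,v)\in\{t\pm1\}$ and $t\in Z_2(u)$.}
\end{equation}
The same holds with the agents exchanged. A \emph{gap} of a closed set is a connected component of its complement, and by an \emph{endpoint} we always mean a real one.

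\begin{lemma}\label{lem:interval}
For every $v$, each of $Z_1(v)$ and $Z_2(v)$ meets each of $[v-1,v]$ and $[v,v+1]$ in an interval containing $v$.
\end{lemma}

\begin{proof}
By symmetry, it suffices to exclude a gap $(s,t)$ of $Z_1(v)$ with $v-1\le s<t\le v$. For $u$ slightly larger than $s$, \eqref{eq:exchange} would give $g(u,v)\in\{s\pm1\}$, and hence $d(v,g(u,v))=v-s$. But $u\in Z_2(u)$ implies $d(v,g(u,v))\le v-u<v-s$.
\end{proof}

\begin{lemma}\label{lem:threshold}
There are $p,q\in[-\infty,\infty]$ with the following properties.
\begin{itemize}
\item[(i)] For $u\le v$, agent $1$ is satisfied at $(u,v)$ if $u\ge p$, and agent $2$ is satisfied if $v\le p$.
\item[(ii)] For $v\le u$, agent $2$ is satisfied at $(u,v)$ if $v\ge q$, and agent $1$ is satisfied if $u\le q$.
\item[(iii)] No gap of any $Z_1(v)$ has a right endpoint above $p$ or a left endpoint below $q$. No gap of any $Z_2(u)$ has a right endpoint above $q$ or a left endpoint below $p$.
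\end{itemize}
\end{lemma}

\begin{proof}
Let $T$ be the set of right endpoints of gaps of the sets $Z_1(v)$, over all $v$. Let $\Sigma$ be the set of left endpoints of gaps of the sets $Z_2(u)$, over all $u$.

Take $t\in T$. For all $u$ slightly smaller than $t$, \eqref{eq:exchange} gives $t\in Z_2(u)$, and then \eqref{eq:both} gives $u\notin Z_1(t)$. By Lemma \ref{lem:interval}, $Z_1(t)\cap[t-1,t]=\{t\}$. So $t$ is the unique nearest point of $Z_1(t)$ to any $u\in[t-\frac12,t]$. For these $u$, \eqref{eq:exchange} gives $t\in Z_2(u)$, and Lemma \ref{lem:interval} gives $[u,t]\subseteq Z_2(u)$. Thus agent $2$ is satisfied whenever $t-\frac12\le u\le v\le t$.

By \eqref{eq:both}, each $t'\in(t-\frac12,t]$ is now the right endpoint of a gap of $Z_1(t')$. Iterating, $T$ contains every number below $t$. Symmetrically, if $s\in\Sigma$, then $\Sigma$ contains every number above $s$, and agent $1$ is satisfied whenever $s\le u\le v\le s+\frac12$.

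If $s<t$ with $s\in\Sigma$ and $t\in T$, we could decrease $t$ until $0<t-s\le\frac12$. Both agents would then be satisfied at $(s,t)$, contrary to \eqref{eq:both}. Hence $\sup T\le\inf\Sigma$, with the conventions $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$.

Agent $1$ is satisfied whenever $\sup T\le u\le v$. Otherwise $u$ would lie in a gap of $Z_1(v)$ whose right endpoint is in $(u,v]$. Likewise, agent $2$ is satisfied whenever $u\le v\le\inf\Sigma$. By \eqref{eq:both}, this forces $\sup T=\inf\Sigma$. Call the common value $p$. We have proved (i) and the statements about $p$ in (iii). Exchanging the agents gives $q$.
\end{proof}

\begin{lemma}\label{lem:extreme}
If $u,v\le\min\{p,q\}$, then $g(u,v)=\max\{u,v\}+1$. If $u,v\ge\max\{p,q\}$, then $g(u,v)=\min\{u,v\}-1$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $u\le v\le\min\{p,q\}$. Agent $2$ is satisfied, so we must exclude $g(u,v)=v-1$. Suppose this holds, and let $u'=v-\frac32$. Then $g(u',v)\in\{v\pm1\}$ as well. An agent at $u'$ strictly prefers $v-1$, which is one of her options, so $g(u',v)=v-1$. Hence $v-2\in Z_2(u')$. But agent $1$ is also satisfied at $(u',v-2)$, because $v-2\le u'\le q$. This contradicts \eqref{eq:both}.
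\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
We show that $p$ and $q$ are infinite. Suppose that one of them is real. Exchanging the agents exchanges $p$ and $q$, and the mirror image of $g$ satisfies Lemma \ref{lem:threshold} with $(-q,-p)$ in place of $(p,q)$. After a translation, we may therefore assume $p=0\le q$.

By Lemma \ref{lem:extreme}, $g(-\frac32,-\frac32)=-\frac12$. This is a peak of the location $\frac12$, so $g(-\frac32,\frac12)\in\{-\frac12,\frac32\}$. By Lemma \ref{lem:threshold}(i), $0\in Z_1(\frac12)$, so $d(-\frac32,g(-\frac32,\frac12))\le\frac32$. This excludes the outcome $\frac32$. The outcome is therefore $-\frac12$, and $-\frac32\in Z_1(\frac12)$.

No gap of $Z_1(\frac12)$ has a negative left endpoint, by Lemma \ref{lem:threshold}(iii). It follows that $-\frac12\in Z_1(\frac12)$. Thus $g(-\frac12,\frac12)\in\{-\frac32,\frac12\}$, and in both cases $d(\frac12,g(-\frac12,\frac12))=1$. However, $0\in Z_2(-\frac12)$ by Lemma \ref{lem:threshold}(i), so this quantity is at most $\frac12$. This is a contradiction.

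If $p$ and $q$ are infinite with opposite signs, Lemma \ref{lem:threshold} shows that one fixed agent is always satisfied. If they have the same sign, Lemma \ref{lem:extreme} applies to all profiles.
\end{proof}

\subsection{Unanimous mechanisms for any number of agents}

\begin{theorem}\label{thm:char}
A deterministic mechanism $f$ for $n$ agents is unanimous and strategyproof if and only if it has one of the following forms.
\begin{enumerate}
\item $f(\x)=\min_{i\in D}x_i-b$, for a fixed $D\subseteq N$ with $|D|\ge2$.
\item $f(\x)=\max_{i\in D}x_i+b$, for a fixed $D\subseteq N$ with $|D|\ge2$.
\item $f$ is a dictatorship of some agent $i$, subject to this condition: whenever both peaks of $i$ are options of an agent $j\ne i$, the outcome is $x_i-b$ if $x_j<x_i-b$, and $x_i+b$ if $x_j>x_i+b$.
\end{enumerate}
\end{theorem}

For a unanimous strategyproof $f$, extended as in Lemma \ref{lem:ext}, call a set $S$ \emph{winning} if $\pi(S)=-\infty$ and \emph{losing} if $\pi(S)=+\infty$. Supersets of winning sets are winning. The next lemma lets us apply Theorem \ref{thm:two} while some agents are held at $\pm\infty$.

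\begin{lemma}\label{lem:pivot}
Every set is winning or losing, $N$ is winning, and $\emptyset$ is losing. Let $L$ and $M$ be disjoint, with $L$ losing and $L\cup M$ winning. If $L$ reports $-\infty$, $M$ reports a common real $u$, and the rest report $+\infty$, then the outcome is a peak of $u$.
\end{lemma}

\begin{proof}
By (E2), $\pi(N)\le f(u,\dots,u)\le\pi(\emptyset)$ for all $u$, so $N$ is winning and $\emptyset$ is losing. For any other $S$, merge $S$ into a first agent and its complement into a second, and apply Theorem \ref{thm:two}.

Suppose that the merged mechanism is the minimum rule or a dictatorship of $S$. Its outcome at $(u,u+4)$ is a peak of $u$, and by (E3) it is unchanged when the complement moves to $+\infty$. By (E2), $\pi(S)\le u+1$ for all $u$, so $S$ is winning. In the other two cases $S$ is losing, by symmetry. This also proves the last statement for $L=\emptyset$, the case $M=N$ being unanimity.

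For $L\ne\emptyset$, let $g(w,u)$ be the outcome when $L$ reports $w$, $M$ reports $u$, and the rest report $+\infty$. Since $L\cup M$ is winning, $g(u,u)\in\{u\pm1\}$ by the case just proved. So $g$ is a real-valued, unanimous and strategyproof mechanism on $\R^2$. Since $L$ is losing, Lemma \ref{lem:coarse} gives $g(u-4,u)\ge u-2$. By Theorem \ref{thm:two} this outcome is a peak of one of the two agents, so it is a peak of $u$. By (E3), it is unchanged when $L$ moves to $-\infty$.
\end{proof}

\begin{lemma}\label{lem:side}
Let $L$ be losing and $L\cup\{i\}$ winning. Let $\varphi(u)$ be the outcome when $L$ reports $-\infty$, agent $i$ reports a real $u$, and the rest report $+\infty$.
\begin{itemize}
\item[(i)] If $L\cup\{j\}$ is winning for some $j\ne i$, then $\varphi(u)=u-1$.
\item[(ii)] If $(L\cup\{i\})\setminus\{k\}$ is losing for some $k\in L$, then $\varphi(u)=u+1$.
\end{itemize}
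\end{lemma}

\begin{proof}
For (i), let $j$ report a real $v$ instead of $+\infty$, and call the outcome $g(u,v)$. By Lemma \ref{lem:pivot} and (E1), $g$ is a unanimous strategyproof mechanism. Lemma \ref{lem:coarse}, applied to the two winning sets, gives $g(u,v)\le\min\{u,v\}+2$. The only mechanism of Theorem \ref{thm:two} with this property is $\min\{u,v\}-1$. By (E3), $\varphi(u)=g(u,u+4)=u-1$.

For (ii), let $k$ report a real $v$ instead of $-\infty$. Lemma \ref{lem:pivot}, applied to $L\setminus\{k\}$ and $\{i,k\}$, again gives a unanimous strategyproof mechanism $g(u,v)$. Lemma \ref{lem:coarse}, applied to the two losing sets, gives $g(u,v)\ge\max\{u,v\}-2$. So $g(u,v)=\max\{u,v\}+1$, and $\varphi(u)=g(u,u-4)=u+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:char}]
All three forms are unanimous. In the first, an unsatisfied agent of $D$ has the facility to the left of both her peaks and can only move it further left. Agents outside $D$ have no influence. So this form is strategyproof, and so is its mirror image, the second form. In a dictatorship of $i$, another agent $j$ is indifferent between the two peaks of $i$ if $|x_j-x_i|\le1$, and otherwise strictly prefers the nearer one. The condition in the third form is therefore equivalent to strategyproofness.

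Conversely, let $f$ be unanimous and strategyproof. We claim that either there is only one inclusion-minimal winning set, or all minimal winning sets are singletons.

If not, take a minimal winning set $S$ with $|S|\ge2$. Among the other minimal winning sets, choose $S'$ with $|S'\setminus S|$ as small as possible. Pick $j\in S'\setminus S$, $i\in S\setminus S'$ and $k\in S\setminus\{i\}$, and put $U=(S\cup S')\setminus\{j\}$. By the choice of $S'$, the only minimal winning subset of $U$ is $S$. So $U$ is winning, while $L=U\setminus\{i\}$ and $U\setminus\{k\}$ are losing. Also, $L\cup\{j\}$ contains $S'$ and is winning. Both parts of Lemma \ref{lem:side} now apply, a contradiction. Three cases remain.

\medskip\noindent\textbf{Case 1:} the minimal winning sets are the singletons of a set $D$ with $|D|\ge2$.

By Lemma \ref{lem:side}(i) with $L=\emptyset$, and by (E2),
\begin{equation}\label{eq:cap}
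f(\x)\le x_i-1\qquad\text{whenever $i\in D$ and $x_i$ is real.}
\end{equation}
Given a real profile $\x$, let $u=x_i$ be the smallest location in $D$. Start with $D$ reporting $u$ and everyone else reporting $-\infty$. Since $N\setminus D$ is losing, Lemma \ref{lem:pivot} and \eqref{eq:cap} show that the outcome is $u-1$.

Move the agents $j\in D\setminus\{i\}$ to $x_j\ge u$ one at a time. By \eqref{eq:cap}, $u-1$ is the largest option of $j$, so it is her unique best option and the outcome does not change. Then move the remaining agents to their locations. By (E2), the outcome does not decrease. With \eqref{eq:cap}, this gives $f(\x)=u-1$.

\medskip\noindent\textbf{Case 2:} there is one minimal winning set $D$, and $|D|\ge2$.

A set is winning for the mirror image of $f$ exactly when its complement is losing for $f$, that is, when it meets $D$. By Case 1, $f$ has the second form.

\medskip\noindent\textbf{Case 3:} the only minimal winning set is a singleton, say $\{1\}$.

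Lemma \ref{lem:coarse} gives $|f(\x)-x_1|\le2$ on all real profiles. We prove by downward induction on $k$ that $f(u,\dots,u,x_{k+1},\dots,x_n)\in\{u\pm1\}$ for all real arguments. For $k=n$ this is unanimity. Suppose it holds for some $k\ge2$, and fix $x_{k+1},\dots,x_n$. Let the first $k-1$ agents report $u$ and let agent $k$ report $v$. This defines a unanimous strategyproof mechanism for two agents whose outcome is always within $2$ of $u$. By Theorem \ref{thm:two} it is a dictatorship of the first agent, which is the statement for $k-1$. At $k=1$ we conclude that $f$ is a dictatorship.
\end{proof}

Recall that a mechanism is \emph{Pareto efficient} if no point is better than its outcome for some agent and worse for none. It is \emph{group strategyproof}, in the sense of \cite{flzz}, if no joint misreport helps some member of a coalition and harms none.

\begin{corollary}
Let $n\ge2$, and let $f$ be a deterministic strategyproof mechanism that is unanimous, onto or position invariant.
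\begin{enumerate}
\item The approximation ratio of $f$ for the social cost is at least $n-1$.
\item If $f$ is anonymous, then it is M2: it always outputs $\min_ix_i-b$, or always $\max_ix_i+b$.
\item If $f$ is Pareto efficient or group strategyproof, then it is a dictatorship.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:block}, $f$ is unanimous, so Theorem \ref{thm:char} applies. In each form, some agent is satisfied when all the others share a location at a large distance $K$ on a suitable side of her. The social cost is then at least $(n-1)(K-2)$ and the optimum is at most $nc+K$, which proves the first statement.

An anonymous dictatorship would satisfy every agent on every profile, which is impossible. In the other forms, anonymity requires $D=N$. This proves the second statement.

For the third, consider the first form with one agent of $D$ at $0$ and everyone else at $2$. The outcome is $-1$. If all agents report $2$, it becomes $1$, which is as good for the agent at $0$ and strictly better for the others. The second form is symmetric.
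\end{proof}

The bound $n-1$ is attained by M2 when $n$ is large enough relative to $b/c$ \cite{flzz}.

\section{Generalizations and conclusion}\label{sec:gen}

For large $n$, the best deterministic ratio for the social cost is $n-1$ with unanimity and tends to $1+b/c$ without it. We finish by showing that a grid also gives a constant ratio when the peaks are not symmetric.

\subsection{Non-symmetric peaks}

Let the cost of agent $i$ be $h(y-x_i)$, where $h$ is a known continuous function with four linear pieces. It takes the value $c$ at the peaks $-b_1<0$ and $b_2>0$, and the value $c+H$ at $0$. Its slope is $-\alpha$ to the left of $-b_1$ and $\beta$ to the right of $b_2$, where $c,H,\alpha,\beta>0$. For non-symmetric peaks, \cite{flzz} obtains the ratio $\Theta(n)$ and asks for a better randomized mechanism. A deterministic one suffices.

\begin{theorem}
For every such $h$, there is a deterministic, anonymous and strategyproof mechanism whose approximation ratio for the social cost is bounded by a constant depending only on $h$.
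\end{theorem}

\begin{proof}
Choose $w$ so that the interval $\{t:h(t)\le c+H\}$ lies in $(-w,w)$. Let $\tau(x)$ be the leftmost best point of the grid $w\mathbb Z$ for an agent at $x$. Output the $k$-th smallest of the $\tau(x_i)$, where $k=\lceil n\alpha/(\alpha+\beta)\rceil$.

A sublevel set of $y\mapsto h(y-x)$ is either an interval or a subset of $(x-w,x+w)$. In both cases the grid points it contains are consecutive. So the cost on the grid is nondecreasing as one moves away from $\tau(x)$. If the output differs from $\tau(x_i)$, agent $i$ can only move it further from $\tau(x_i)$ on the same side. The mechanism is therefore strategyproof.

A grid point at distance more than $w$ from $x$ is worse than its neighbor in the direction of $x$, so $|\tau(x)-x|\le w$. Hence the output is within $w$ of the $k$-th smallest location. That location minimizes $\sum_i\lambda(y-x_i)$, where $\lambda(t)=\max\{-\alpha t,\beta t\}$. The number $C=\sup_t|h(t)-c-\lambda(t)|$ is finite, and the social cost exceeds the optimum by at most $n(2C+w\max\{\alpha,\beta\})$. The optimum is at least $nc$, which completes the proof.
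\end{proof}

\subsection{Future work}

Our bounds for the social cost meet as $n\to\infty$, and the exact ratio for a fixed $n$ remains open. So does the best deterministic ratio for the maximum cost when $b>c$. The characterization uses equal slopes, most visibly in Lemma \ref{lem:interval}, and we do not know whether it holds for every non-symmetric cost function. Finally, in the planar model suggested in \cite{flzz}, where the peaks of an agent form a circle, it would be interesting to decide whether unanimity forces a dictatorship.

\end{document}
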